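# Trapped Far From the Truth: The Product Loss for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed linear regression with $K$ components can be posed as minimizing the expected product of $K$ squared residuals. Zhong, Jain and Dhillon (2016) proved that this loss is strongly convex near the true regressors, and found in experiments that a random start also leads to the global optimum. We show that this observation does not extend to a general guarantee. Once $K$ exceeds an absolute constant and the dimension is large, randomly initialized gradient descent and stochastic gradient descent fail with high probability on *every* well-conditioned, incoherent instance. This includes random unit regressors with equal weights. A constant fraction of the fitted vectors is driven to norm $\Omega(\sqrt K)$, behind a barrier that is exponential in $K$.

We also study when spurious local minima first appear. The loss is strict saddle, with only global local minima, for two components and in dimension one. For every $K\ge4$ and every dimension $d\ge2$, it has nondegenerate spurious local minima on an open set of instances.

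## 1 Introduction

Mixed linear regression is a basic latent variable model. Each sample comes from one of $K$ unknown linear functions:

$$y=\langle\beta_a,x\rangle,\qquad x\sim N(0,I_d).$$

The hidden label $a\in[K]$ is independent of $x$ and has probabilities $p_1,\dots,p_K$. The task is to recover the regressors $\beta_1,\dots,\beta_K$.

At the true regressors, every sample has one residual equal to zero. Multiplying the residuals therefore removes the hidden label, and gives the *product loss*

$$f(w_1,\dots,w_K)=\mathbb E\prod_{k=1}^K\big(y-\langle w_k,x\rangle\big)^2. \tag{1}$$

Zhong et al. (2016) used this loss to obtain exact recovery with many components. They proved local strong convexity around the solution and reached that region with a tensor method. They also reported that random initialization finds the global optimum in practice. Their analysis does not cover this, and we know of no later analysis that does.

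There are good reasons to expect a benign landscape. The loss is a convex quadratic in each $w_k$. The usual bad configuration for a mixture, where two fitted vectors share one component and another component is neglected, is not stable here: as soon as one vector fits a component exactly, that component exerts no force on the others. For two symmetric components, (1) contains the quartic phase retrieval loss, which is known to be benign.

**Question:** Does the product loss have spurious local minima, and does gradient descent from a random start recover the regressors?

We show that spurious local minima exist from four components on, and that with many components random initialization fails on typical instances. Both results concern the noiseless population loss, so more data does not help.

### 1.1 Summary of Results

**Failure of random initialization.** With many factors, the fitted vectors can reduce the loss exponentially without approaching any regressor. They do so by spreading out into a large simplex. Gradient descent takes this route, and afterwards it cannot return.

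**Theorem 1 (informal).** *Let $K$ be a large constant, and let the regressors be well-conditioned, incoherent unit vectors, for example random ones. Start gradient descent with a small step size from independent Gaussian vectors of any fixed scale. With probability $1-e^{-\Omega(d)}$, it never finds all the regressors, and from some time on $\Omega(K)$ of the fitted vectors have norm $\Omega(\sqrt K)$.*

The same holds for stochastic gradient descent over any polynomial number of steps. It also holds if the product has a small linear number of extra factors.

**Few components.** The second result locates the first spurious local minima up to one value of $K$.

**Theorem 2 (informal).** *If $K=2$ or $d=1$, every stationary point of (1) is a global minimum or has a direction of negative curvature. If $K\ge4$ and $d\ge2$, an open set of instances has a spurious local minimum with positive definite Hessian.*

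We do not decide the case $K=3$, $d\ge2$. If the model has an intercept, our construction works for $K=3$ as well.

### 1.2 Related Works

**Products of residuals.** Removing a hidden label by multiplication underlies generalized PCA (Vidal et al., 2005) and the product-of-errors estimator for hybrid systems (Lauer et al., 2011). In one dimension the loss is quadratic in the coefficients of a polynomial, a fact used by Paul et al. (2007) and in our Appendix B.1. The closest work to ours is Zhong et al. (2016), whose guarantee for (1) is local.

**Other methods for mixed regression.** Moment-based algorithms recover many components without relying on a benign landscape (Chaganty and Liang, 2013; Li and Liang, 2018; Chen et al., 2020). Alternating minimization and EM converge from a good initial point (Yi et al., 2014; Kwon and Caramanis, 2020). EM converges from a random start for two symmetric components (Kwon et al., 2019), and Luo and Hashemi (2026) relate it to score matching. These results concern other objectives.

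**Benign and non-benign landscapes.** The strict saddle property is due to Ge et al. (2015). Under it, noisy or randomly initialized gradient descent avoids saddle points (Ge et al., 2015; Lee et al., 2016). Sun et al. (2018) established a benign landscape for Gaussian phase retrieval. In the other direction, Jin et al. (2016) constructed clustered Gaussian mixtures whose likelihood has bad local maxima that trap randomly initialized EM. Theorem 1 needs no special arrangement of the components, and the trapped iterates lie far outside their convex hull.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $Z$ denotes a standard normal variable. An *instance* consists of distinct regressors $\beta_a$ and positive weights $p_a$ summing to one.

### 2.1 The product loss

We allow $L\ge K$ fitted vectors $W=(w_1,\dots,w_L)$, so that

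$$f(W)=\sum_{a=1}^Kp_a\,\mathbb E\prod_{k=1}^L\langle\beta_a-w_k,x\rangle^2 .$$

The loss (1) is the case $L=K$. We have $f(W)=0$ exactly when each $\beta_a$ equals some $w_k$. A local minimum is *spurious* if its loss is positive. We say that $W$ *misses $\beta_a$ by $r$* if $\|w_k-\beta_a\|>r$ for all $k$.

Hölder's inequality gives $|\mathbb E\prod_{i=1}^{2L}\langle v_i,x\rangle|\le(2L-1)!!\prod_i\|v_i\|$. Hence, on a ball of fixed radius, the first and second derivatives of $f$ in $(W,\beta,p)$ have operator norms bounded independently of $d$.

**Definition 3** (Ge et al., 2015). A function is *strict saddle* if its Hessian is positive definite at each local minimum and has a negative eigenvalue at each remaining stationary point.

### 2.2 Gradient methods

We treat several algorithms together by bounding their accumulated errors, as in the ODE method for stochastic approximation (see Benaïm, 1999).

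**Definition 4.** Let $0<\eta\le\delta\le1$ and $N\le\infty$. A sequence $(W_n)_{n\le N}$ is a *$\delta$-accurate run* with step size $\eta$ if

$$W_{n+1}=W_n-\eta\big(\nabla f(W_n)+\xi_n\big)$$

and $\|\eta\sum_{n\in I}\xi_n\|\le\delta$ for every interval $I\subset[0,N)$ of at most $\lceil1/\eta\rceil$ indices.

In particular, arbitrary errors with $\|\xi_n\|\le\delta/2$ are allowed.

## 3 Gradient descent from random initialization

In this section we describe the instances that we consider, state the main theorem, and outline its proof.

### 3.1 Regular instances

Throughout, $\epsilon\in(0,1/100]$ is an absolute constant, fixed in Appendix A.1.

**Definition 5.** An instance is *regular* if

1. $\|\beta_a\|=1$ for all $a$, and $|\langle\beta_a,\beta_b\rangle|\le\epsilon$ for $a\ne b$;
2. $\sum_a\langle\beta_a,v\rangle^2\le9\|v\|^2$ for all $v$;
3. $p_a\ge e^{-\epsilon K}$ for all $a$.

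A fitted vector $w_k$ is *long* if $\|w_k\|\ge\epsilon\sqrt K$.

For large $K$, orthonormal regressors with equal weights are regular. So are independent uniform unit vectors with equal weights in dimension $d\ge3K$, with probability $1-e^{-\Omega(d)}$. This follows from the standard bounds on inner products of random unit vectors and on the norm of a Gaussian matrix. In a regular instance, any two regressors are more than $1.4$ apart.

**Theorem 6 (Main Theorem).** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$, $K\le L\le(1+\epsilon/4)K$, $d\ge3K$, and every regular instance.*

1. *The loss has a spurious local minimum $W^\circ$ with at least $\epsilon K$ long vectors. Every continuous path from $W^\circ$ to a global minimum contains a point with loss larger than $e^{K/12}f(W^\circ)$.*

2. *For every $\sigma>0$ there are $\delta,T,R,C,c>0$, depending only on $K,L,\sigma$, with the following property. Draw the columns of $W_0$ independently from $N(0,\sigma^2I_d/d)$. With probability at least $1-Ce^{-cd}$, every $\delta$-accurate run from $W_0$ satisfies:*
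   - *for all $n\le N$, $\|W_n\|\le R$ and $W_n$ misses at least $\epsilon K/2$ regressors by $1/2$;*
   - *for $T/\eta\le n\le N$, $W_n$ has at least $\epsilon K$ long vectors.*

Part 2 applies directly to gradient descent on $f$. It also covers algorithms that use samples.

**Corollary 7.** *In the setting of part 2, let $\eta\le\delta$. The same conclusions hold for:*

- *gradient descent on the empirical loss of a fixed sample, for all time, with an additional failure probability that tends to zero as the sample size grows;*
- *the first $N$ steps of stochastic gradient descent with one fresh sample per step, with or without added mean-zero noise of norm at most one. For every integer $j\ge1$, the additional failure probability is at most $C_jN(\eta d)^j$, where $C_j$ depends only on $j,K,L,\sigma$.*

For example, if $\eta\le d^{-1.01}$, stochastic gradient descent fails for any polynomial number of steps.

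**Remark (Constants).** We have not optimized $K_0$, and part 2 is informative when $d$ is large in terms of $K$. The theorem is therefore consistent with successful experiments on few components.

### 3.2 Proof sketch

The loss at $W=0$ is $(2L-1)!!$, which is of order $M$, where we set

$$M=(2L/e)^L,\qquad \Lambda=Me^{-K/12}.$$

The three lemmas below are under the assumptions of Theorem 6. The first says that there are only two ways to get below the level $\Lambda$: locate nearly all the regressors, or use many long vectors.

**Lemma 8 (Barrier).** *If $W$ misses more than $L-K$ regressors by $1/K$ and has fewer than $\epsilon K$ long vectors, then $f(W)>\Lambda$.*

To prove it, we bound the loss on component $a$ using covariates near $\sqrt{2L}\,\beta_a$. A vector that is not long can substantially reduce this bound for only a small fraction of the $K$ components. Averaging over the missed components finds one whose loss is still large.

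The barrier cuts the sublevel set into separate pieces. Define the *trap*

$$\mathcal T=\{W:\ f(W)\le\Lambda\text{ and }W\text{ has at least }\epsilon K\text{ long vectors}\}.$$

**Lemma 9 (Trap).** *The set $\mathcal T$ is compact, with a norm bound independent of $d$. Each of its points misses at least $\epsilon K/2$ regressors by $0.6$. If $W\in\mathcal T$, $\|W'-W\|\le1$ and $f(W')\le\Lambda$, then $W'\in\mathcal T$.*

It remains to show that gradient descent enters the trap. In high dimension the initial vectors are nearly orthogonal to each other and to the regressors. If they are exactly orthogonal and have equal norms, they form a regular simplex at all times. This kind of symmetry reduction is familiar from the analysis of plateaus by Saad and Solla (1995). Here the loss turns out to be *convex* in the center and the squared size of the simplex, so we can identify its limit.

**Lemma 10 (Simplex).** *Let $u_1,\dots,u_L$ be orthonormal and orthogonal to all the regressors, and let $\sigma>0$. The gradient flow from $w_k=\sigma u_k$ is bounded and, up to isometry, does not depend on $d$. At all times it misses at least $K-1$ regressors by $0.7$. Its loss decreases to a limit that is at most $Me^{-K/6}$.*

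By Lemma 8, this flow enters $\mathcal T$ in finite time. An accurate run follows it there, and Lemma 9 keeps the run inside. The full proofs are in Appendix A.

## 4 The landscape with few components

In this section $L=K$, and instances need not be regular. Proofs are in Appendix B.

### 4.1 Strict saddle cases

**Theorem 11.** *If $K=2$ or $d=1$, then for every instance $f$ is strict saddle, and its local minima are exactly the permutations of $(\beta_1,\dots,\beta_K)$.*

### 4.2 Spurious local minima with four components

**Theorem 12.** *Let $K\ge4$ and $d\ge2$. Take equal weights and*

$$\beta_1=e_1,\quad\beta_2=-e_1,\quad\beta_3=\lambda e_1,\quad\beta_k=(k-3)\lambda e_2\quad(4\le k\le K).$$

*For all large $\lambda$, the loss has a spurious local minimum with positive definite Hessian that misses $\beta_1$ and $\beta_2$ by $1$. Such a minimum also exists for all nearby instances and, almost surely, for the empirical loss of all sufficiently large samples.*

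Each distant regressor holds one fitted vector in place. Seen from the first two components, the corresponding factors of the product act as a fixed weight $x_1^2x_2^{2(K-3)}$ on the covariates. What remains is a two-component problem with *non-Gaussian* covariates, to which Theorem 11 does not apply.

Phase retrieval with $\pm1$ covariates cannot distinguish $e_1$ from $e_2$ (see Krahmer and Liu, 2018). The next lemma shows that a moderate loss of kurtosis already turns this ambiguity into a local minimum.

**Lemma 13.** *Let $x$ have independent symmetric coordinates with positive variances and finite fourth moments. Put $\kappa_i=\mathbb Ex_i^4/(\mathbb Ex_i^2)^2$, and suppose $1<\kappa_1\kappa_2<3$. Then, for some $\rho>0$, the product loss with equally weighted regressors $\pm e_1$ has a spurious local minimum at $(\rho e_2,-\rho e_2)$, with positive definite Hessian.*

Weighting a Gaussian coordinate by its square changes its kurtosis from $3$ to $5/3$. Since $(5/3)^2<3$, two distant components are enough.

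## 5 Conclusion

We have shown that the product loss is benign for two components, has spurious local minima from four components on, and traps randomly initialized gradient methods on typical instances with many components. The initialization step of Zhong et al. (2016) therefore cannot in general be replaced by an independent Gaussian start. Two questions remain: whether three components without an intercept can produce a spurious local minimum, and how small $K_0$ can be.

## A Detailed Analysis for Section 3

We choose $\epsilon$ first and $K_0$ afterwards. In particular, we may assume

$$\epsilon\sqrt K\ge4,\qquad 2+\log(4K^3)\le\epsilon K,\qquad e^{-K/12}<1/4 .$$

We also use $K\le L\le2K$.

### A.1 The barrier

For $s>0$ define $\psi(m,s)=\mathbb E\log\big((m+sZ)^2\big)$.

**Lemma 14.** *(a) For all $m$, $\psi(m,s)\ge\log s^2-2$. (b) If $|c|\le1/2$, then $\psi(1-c,s)\ge-4|c|-16s$.*

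*Proof.* (a) The density of $m/s+Z$ is at most $1/2$. Therefore $\mathbb E\log|m/s+Z|\ge\frac12\int_{-1}^1\log|t|\,dt=-1$.

(b) Let $X=1-c+sZ$. For $|t|\ge1/4$ we have $\log t^2\ge-4|t-1|$. So the event $|X|\ge1/4$ contributes at least $-4|c|-4s$. On $[-1/4,1/4]$, the density of $X$ is at most

$$\frac{e^{-1/(32s^2)}}{s\sqrt{2\pi}}\le5s,$$

where we used $e^{-u}\le1/(eu)$. Since $\int_{-1/4}^{1/4}|\log t^2|\,dt=1+\log4<2.4$, this interval contributes at least $-12s$. ∎

Part (a) and Jensen's inequality give, for each $a$,

$$f(W)\ge p_ae^{-2L}\prod_k\|w_k-\beta_a\|^2. \tag{2}$$

For the barrier we need a sharper bound, which we get by shifting the covariate before applying Jensen's inequality.

*Proof of Lemma 8.* Let $J$ index the regressors missed by $1/K$, so $|J|>L-K$. For $a\in J$ put

$$c_{ka}=\langle w_k,\beta_a\rangle,\qquad s_{ka}=\frac{\|w_k-\beta_a\|}{\sqrt{2L}},\qquad \psi_{ka}=\psi(1-c_{ka},s_{ka}).$$

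The law $\nu=N(\sqrt{2L}\,\beta_a,I)$ has relative entropy $L$ with respect to $N(0,I)$. Under $\nu$, the residual $\langle\beta_a-w_k,x\rangle$ is distributed as $\sqrt{2L}\,(1-c_{ka}+s_{ka}Z)$. Keeping only component $a$, changing measure to $\nu$ and applying Jensen's inequality gives

$$\log f(W)\ \ge\ \log p_a-L+L\log(2L)+\sum_k\psi_{ka}\ \ge\ \log M-\epsilon K+\sum_k\psi_{ka}. \tag{3}$$

For each regressor outside $J$, select one fitted vector within distance $1/K$ of it and call that vector *matched*. These $K-|J|$ vectors are distinct and are not long. Call a vector *free* if it is neither matched nor long. The number of free vectors is at most

$$L-K+|J|\le2|J|. \tag{4}$$

Every vector that is not long has $s_{ka}\le(\epsilon\sqrt K+1)/\sqrt{2K}\le\epsilon$. We treat the three types in turn.

**Matched vectors.** For $a\in J$ we have $|c_{ka}|\le\epsilon+1/K\le2\epsilon$. By Lemma 14(b), these vectors contribute at most $24\epsilon K$ to $-\sum_k\psi_{ka}$.

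**Long vectors.** Here $\|w_k-\beta_a\|\ge\epsilon\sqrt K/2$, so $s_{ka}^2\ge\epsilon^2/16$. By Lemma 14(a), these vectors contribute at most $\epsilon K\,(2+\log(16/\epsilon^2))$ to $-\sum_k\psi_{ka}$.

**Free vectors.** Fix a free vector $w_k$. This time we sum over $a\in J$. Let $A=\{a\in J:|c_{ka}|>1/2\}$ and $n=|A|$. Regularity gives $\sum_ac_{ka}^2\le9\epsilon^2K$. Hence $n\le36\epsilon^2K$ and $\sum_a|c_{ka}|\le3\epsilon K$. By Lemma 14(b),

$$-\sum_{a\in J\setminus A}\psi_{ka}\le28\epsilon K .$$

If $n=1$, the element $a\in A$ has $s_{ka}^2\ge1/(4K^3)$, because $a\in J$. So $-\psi_{ka}\le\epsilon K$.

If $n\ge2$, any distinct $a,b\in A$ satisfy $|\langle w_k-\beta_a,\beta_b\rangle|\ge1/2-\epsilon\ge1/3$. Summing the squares over $b$ and using regularity gives $9\|w_k-\beta_a\|^2\ge(n-1)/9\ge n/18$. Thus $s_{ka}^2\ge n/(648K)$, and

$$-\sum_{a\in A}\psi_{ka}\le n\Big(2+\log\frac{648K}{n}\Big)\le36\epsilon^2K\Big(2+\log\frac{18}{\epsilon^2}\Big).$$

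The last step uses that the middle expression increases with $n$ for $n\le K$.

Each free vector therefore satisfies $-\sum_{a\in J}\psi_{ka}\le O(\epsilon\log(1/\epsilon))K$. By (4), summing over the free vectors and dividing by $|J|$ costs a factor of at most two. Combining the three types,

$$-\frac1{|J|}\sum_{a\in J}\sum_k\psi_{ka}\le C_0\,\epsilon\log(1/\epsilon)\,K$$

for a numerical constant $C_0$. Fix $\epsilon\le1/100$ so that $\epsilon+C_0\epsilon\log(1/\epsilon)<1/12$. Applying (3) to the $a\in J$ with the largest $\sum_k\psi_{ka}$ gives $f(W)>\Lambda$. ∎

*Proof of Lemma 9.* Suppose a point has at least $\epsilon K$ vectors of norm at least $3$. The closed balls of radius $0.6$ around the regressors are disjoint and contain none of those vectors. So the number of regressors that the point misses by $0.6$ is at least

$$K-(L-\epsilon K)\ge\tfrac34\epsilon K>L-K .$$

This applies to each $W\in\mathcal T$. Using (2) for a missed regressor, together with $f(W)\le\Lambda$, bounds every $\|w_k\|$ independently of $d$. Since $\mathcal T$ is closed, it is compact.

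The same count applies to $W'$. Since $f(W')\le\Lambda$, Lemma 8 shows that $W'$ has at least $\epsilon K$ long vectors. ∎

### A.2 The simplex flow

If $(X_1,\dots,X_L)$ is a centered Gaussian vector with covariance $\tau I+b\mathbf 1\mathbf 1^\top$, then

$$\mathbb E\prod_kX_k^2=\mathbb E(\tau+bZ^2)^L. \tag{5}$$

For $\tau,b\ge0$, this follows by writing $X_k=\sqrt b\,Z+\sqrt\tau\,Z_k$ with independent standard normals and conditioning on $Z$. By Wick's formula both sides are polynomials in $(\tau,b)$. So (5) holds whenever the covariance is positive semidefinite.

For $v,\tau\ge0$ define

$$F(v,\tau)=\mathbb E\big(\tau+(v-\tau/L)Z^2\big)^L .$$

**Lemma 15.** *For all large $L$:*

1. *$F$ is convex on $[0,\infty)^2$ and nondecreasing in $v$;*
2. *$\partial_\tau F(v,0)=-(L-1)(2L-3)!!\,v^{L-1}$;*
3. *$F(1,L/2)\le Me^{-L/6}$.*

*Proof.* (1) Use the linear coordinates $(\tau,b)$ with $b=v-\tau/L$. Put $X=\tau+bZ^2$ and $Y=(1,Z^2)^\top$. The Hessian of $F$ is $L(L-1)\,\mathbb E[X^{L-2}YY^\top]$, and $\partial_vF=L\,\mathbb E[X^{L-1}Z^2]$. If $b\ge0$, then $X\ge0$ and both have the required sign.

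If $b<0$, rescale so that $\tau=1$. Then $X=1-\theta Z^2/L$ with $0<\theta\le1$. For $j\in\{L-2,L-1\}$ we claim that

$$X^j\ \ge\ \tfrac14\,\mathbf 1\{|Z|\le1\}-e^{Z^2/3}\,\mathbf 1\{Z^2>L\}. \tag{6}$$

Indeed, $X^j\ge(1-1/L)^L\ge1/4$ when $|Z|\le1$. Also, $X<0$ is possible only when $Z^2>L$. In that case $|X|\le Z^2/L-1\le e^{Z^2/(3L)}$, because $u-1\le e^{u/3}$ for all $u$.

The matrix $\mathbb E[YY^\top\mathbf 1\{|Z|\le1\}]$ is positive definite, the number $\mathbb E[Z^2\mathbf 1\{|Z|\le1\}]$ is positive, and neither depends on $L$. On the other hand,

$$\mathbb E\big[(1+Z^4)e^{Z^2/3}\mathbf 1\{Z^2>L\}\big]\to0 .$$

So (6) gives both required signs for large $L$, uniformly in $\theta$.

(2) We have $\partial_\tau F(v,0)=v^{L-1}\mathbb E[(L-Z^2)Z^{2L-2}]$, and $\mathbb EZ^{2j}=(2j-1)!!$.

(3) For $t\ge0$ and $\alpha>0$ we have $t^L\le(L/(e\alpha))^Le^{\alpha t}$. Taking $\alpha=L/(2L+2)$ gives

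$$F(1,L/2)=2^{-L}\,\mathbb E(L+Z^2)^L\le2^{-L}\Big(\frac{2L+2}{e}\Big)^Le^{L/2}\sqrt{L+1}\le e\sqrt{L+1}\,M\Big(\frac{\sqrt e}{2}\Big)^L .$$

The claim follows because $\log2-1/2>1/6$. ∎

*Proof of Lemma 10.* Let $E$ be the span of the regressors and let $\bar u=\frac1L\sum_ku_k$. Consider the linear space

$$\mathcal S=\{W:\ w_k=m+t(u_k-\bar u),\ \ m\in E\oplus\mathbb R\bar u,\ t\in\mathbb R\}.$$

The loss is invariant under permuting the directions $u_k$ and the indices of the $w_k$ simultaneously. It is also invariant under negating the orthogonal complement of $E\oplus\operatorname{span}(u_1,\dots,u_L)$. These maps are linear isometries, and their common fixed space is $\mathcal S$. Hence gradient flow preserves $\mathcal S$. The initial point is in $\mathcal S$, with $m=\sigma\bar u$ and $t=\sigma$.

On $\mathcal S$, put $v_a=\|\beta_a-m\|^2$ and $\tau=t^2$. The vector $\beta_a-m$ is orthogonal to every $u_k-\bar u$. So the vectors $\beta_a-w_k$, $k\in[L]$, have Gram matrix $\tau I+(v_a-\tau/L)\mathbf 1\mathbf 1^\top$. By (5),

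$$f(W)=G(m,\tau):=\sum_ap_aF(\|\beta_a-m\|^2,\tau).$$

Lemma 15(1) shows that $G$ is jointly convex in $(m,\tau)$.

We also have $\|w_k-\beta_a\|^2=v_a+\tau(1-1/L)$. At most one regressor lies within distance $0.7$ of $m$. Therefore every point of $\mathcal S$ misses at least $K-1$ regressors by $0.7$. By (2), $f$ is coercive on $\mathcal S$, so the flow is bounded.

Since $\|W\|^2=L\|m\|^2+(L-1)t^2$, the flow equations are

$$\dot m=-\frac1L\nabla_mG,\qquad \dot t=-\frac{2t}{L-1}\,\partial_\tau G .$$

They do not involve $d$, and they keep $t$ positive.

Suppose $t\to0$. By Lemma 15(2), $\partial_\tau G(m,0)<0$ for every $m$. Since $m$ stays bounded, we would have $\dot t>0$ at all late times, a contradiction.

So the flow has a limit point with $t>0$. Limit points of a bounded gradient trajectory are stationary, so $\nabla_mG=0$ and $\partial_\tau G=0$ there. By convexity this point minimizes $G$. Its loss is at most $G(0,L/2)=F(1,L/2)\le Me^{-K/6}$. ∎

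### A.3 Main theorem

We need the standard comparison between a run and the flow.

**Lemma 16.** *Suppose $D$ bounds the gradient and Hessian of $f$ on the ball of radius $R$. Let a gradient flow $\bar W$ stay in the ball of radius $R-1$ during $[0,S]$. Put $C_*=(S+2+SD^2)e^{DS}$ and assume $C_*\delta\le1$. Then every $\delta$-accurate run with $\|W_0-\bar W(0)\|\le\delta$ satisfies $\|W_n-\bar W(n\eta)\|\le C_*\delta$ whenever $n\eta\le S$.*

*Proof.* Let $r_n=\|W_n-\bar W(n\eta)\|$, and suppose $r_i\le1$ for $i<n$. The errors $\xi_i$ contribute at most $(S+1)\delta$ in total. Discretizing the flow contributes at most $D^2\eta^2$ per step. Hence

$$r_n\le(S+2+SD^2)\delta+\eta D\sum_{i<n}r_i .$$

The discrete Gronwall inequality gives $r_n\le C_*\delta\le1$, which completes the induction. ∎

*Proof of Theorem 6, part 1.* Since $d\ge K+L$, Lemma 10 applies. A limit point of its flow has loss at most $Me^{-K/6}$, and it lies in $\mathcal T$ by Lemma 8. Let $W^\circ$ minimize $f$ on the compact set $\mathcal T$. Then $0<f(W^\circ)\le e^{-K/12}\Lambda$.

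By Lemma 9, every point within distance $1$ of $W^\circ$ either lies in $\mathcal T$ or has loss above $\Lambda$. So $W^\circ$ is a local minimum. By the same lemma, a continuous path from $W^\circ$ on which $f\le\Lambda$ stays in $\mathcal T$, and $\mathcal T$ contains no global minimum. ∎

*Proof of Theorem 6, part 2.* By rotation invariance, assume the regressors lie in the coordinate subspace $\mathbb R^K\subset\mathbb R^d$. We first fix the instance and let constants depend on it, but not on $d$. We prove the statement with $0.6$ in place of $1/2$. The last step removes the dependence on the instance.

**Initialization.** Split $W_0/\sigma=X_\parallel+X_\perp$ along $\mathbb R^K$ and its complement. For any fixed $\gamma\in(0,1)$, Gaussian concentration gives

$$\|X_\parallel\|\le\gamma,\qquad \|X_\perp^\top X_\perp-I\|\le\gamma$$

with probability at least $1-Ce^{-cd}$. The matrix $U=X_\perp(X_\perp^\top X_\perp)^{-1/2}$ then has orthonormal columns orthogonal to $\mathbb R^K$, and $\|U-X_\perp\|\le\gamma$. Thus, for any fixed $\delta$, we may assume $\|W_0-\sigma U\|\le\delta$.

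**Choice of constants.** Let $\bar W$ be the flow from $\sigma U$. By Lemma 10, there is $T\ge1$ with $f(\bar W(T))\le\Lambda/4$. Choose $R$ so that the ball of radius $R-1$ contains this flow and $\mathcal T$. Take $D$ as in Lemma 16, and use that lemma with $S=T+1$.

We also need a range of loss values on which the gradient is not small. In dimension $K+L$, the critical values of $f$ on the closed ball of radius $R$ form a compact set, which has measure zero by Sard's theorem. So there are $\Lambda/2<\Lambda_1<\Lambda_2<\Lambda$ and $\kappa>0$ such that

$$\|W\|\le R,\quad \Lambda_1\le f(W)\le\Lambda_2\quad\Longrightarrow\quad\|\nabla f(W)\|\ge\kappa. \tag{7}$$

The same constants work in every larger dimension. Indeed, an orthogonal map fixing $\mathbb R^K$ moves the columns of any $W$ into $\mathbb R^{K+L}$.

Put $\Lambda_3=\max(\Lambda_1,\Lambda_2-\kappa^2)<\Lambda_2$. Choose $\delta$ so small that

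$$C_*\delta\le0.1,\qquad DC_*\delta\le\min(\Lambda/4,\ \Lambda-\Lambda_2,\ \Lambda_2-\Lambda_3).$$

**Entering the trap.** Let $n_1=\lceil T/\eta\rceil$. Up to step $n_1$, the run stays within $C_*\delta\le0.1$ of the flow. It therefore has norm at most $R$ and misses at least $K-1$ regressors by $0.6$. Moreover $f(W_{n_1})\le\Lambda/2$. By Lemma 8, $W_{n_1}$ belongs to

$$\mathcal T'=\{W\in\mathcal T:f(W)\le\Lambda_2\}.$$

**Staying in the trap.** Suppose $W_n\in\mathcal T'$, and restart the flow at $W_n$. By Lemma 9 the flow remains in $\mathcal T'$. By (7), its loss is at most $\Lambda_3$ after one unit of time.

The next $h=\lceil1/\eta\rceil$ steps of the run cover a time in $[1,2]$ and stay within $C_*\delta$ of this flow. Their losses are at most $\Lambda_2+DC_*\delta\le\Lambda$, so they lie in $\mathcal T$ by Lemma 9. The last of them has loss at most $\Lambda_3+DC_*\delta\le\Lambda_2$, so $W_{n+h}\in\mathcal T'$. By induction, all iterates from $n_1$ on lie in $\mathcal T$. This proves the statement for the fixed instance.

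**Uniformity.** Consider a second instance in $\mathbb R^K$. Suppose it is so close to the first that the regressors differ by at most $0.1$ and the gradients differ by at most $\delta/4$ on the ball of radius $R$. By Section 2.1, this holds on a neighborhood that does not depend on $d$.

Up to its first exit from that ball, a $\delta/2$-accurate run for the second instance is $\delta$-accurate for the first. It therefore never exits, and it satisfies the conclusions with distance $1/2$. The regular instances in $\mathbb R^K$ form a compact set, so finitely many such neighborhoods cover them. Taking the worst constants over this cover finishes the proof. ∎

*Proof of Corollary 7.* It suffices to check accuracy up to the first exit from the ball of radius $R$, because Theorem 6 then rules out that exit.

The coefficients of the empirical loss converge almost surely to those of $f$. So for large samples the gradient error is at most $\delta/2$ throughout the ball. This proves the first statement.

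For stochastic gradient descent, replace the errors by zero from the first exit on. The resulting $\xi_n$ are martingale differences. The stochastic gradient in $w_k$ is a multiple of $x$ by a product of $2L-1$ residuals, up to a factor $-2$. Hence $\mathbb E\|\xi_n\|^{2j}=O(d^j)$.

For martingale differences in a Hilbert space, the square function inequality (Burkholder, 1988) and Doob's inequality give

$$\mathbb E\max_{m\le h}\Big\|\sum_{i<m}\xi_{n+i}\Big\|^{2j}\le A_j\,\mathbb E\Big(\sum_{i<h}\|\xi_{n+i}\|^2\Big)^j,$$

where $A_j$ depends only on $j$. With $h=\lceil1/\eta\rceil$, the right side is $O((d/\eta)^j)$. By Markov's inequality, accuracy fails on an interval starting at $n$ with probability $O((\eta d)^j)$. A union bound over $n<N$ proves the second statement. ∎

## B Detailed Proofs for Section 4

### B.1 Warm up: one dimension and two components

Write $q_k=\prod_{j\ne k}(y-\langle w_j,x\rangle)$. Expanding the product to second order in a direction $V=(v_1,\dots,v_K)$ gives

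$$\tfrac12\nabla^2f(W)[V,V]=\mathbb E\Big[2\Big(\sum_k\langle v_k,x\rangle q_k\Big)^2-\sum_k\langle v_k,x\rangle^2q_k^2\Big]. \tag{8}$$

*Proof of Theorem 11.* At a permutation of the regressors, $q_kq_l=0$ almost surely for $k\ne l$, while $q_k\ne0$ almost surely on the component fitted by $w_k$. So (8) is positive definite there. It remains to show that a stationary point with positive semidefinite Hessian has loss zero. Suppose such a point has $f(W)>0$.

First, the $w_k$ are distinct. Otherwise, say $w_k=w_l$, and take $v_k=-v_l=v\ne0$ with the other directions zero. Then (8) equals $-2\,\mathbb E[\langle v,x\rangle^2q_k^2]<0$.

**Case 1: all the $w_k$ and $\beta_a$ lie on one line.** This covers $d=1$. Let $t_k$ and $b_a$ be their coordinates along the line, and put $P(t)=\prod_k(t-t_k)$. Then

$$f=(2K-1)!!\sum_ap_aP(b_a)^2 .$$

Stationarity says that $\sum_ap_aP(b_a)Q(b_a)=0$ for each $Q=P/(t-t_k)$. Since the $t_k$ are distinct, these polynomials span all polynomials of degree below $K$. Taking $Q=P-\prod_a(t-b_a)$ gives $f=0$, a contradiction.

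**Case 2: $K=2$.** We reduce to Case 1. Write $w_{1,2}=m\pm s$ with $s\ne0$. For the random label $a$, put $z=\beta_a-m$, $\bar z=\mathbb Ez$ and $\Sigma=\mathbb Ezz^\top$. Then

$$f=\mathbb E\big(\langle z,x\rangle^2-\langle s,x\rangle^2\big)^2=3\,\mathbb E\|z\|^4+3\|s\|^4-2\|s\|^2\operatorname{tr}\Sigma-4s^\top\Sigma s .$$

Stationarity in $s$ gives $\Sigma s=\mu s$, where $3\|s\|^2=\operatorname{tr}\Sigma+2\mu$. The Hessian in $s$ is $8(\mu I-\Sigma+3ss^\top)$, so $\mu$ is the largest eigenvalue of $\Sigma$. Stationarity in $m$ gives

$$3\,\mathbb E[\|z\|^2z]=\|s\|^2\bar z+2\langle\bar z,s\rangle s. \tag{9}$$

Let $h$ be the point closest to the origin on the line through the two values of $z$, and suppose $h\ne0$. Both values satisfy $\langle z,h\rangle=\|h\|^2$. Hence $\Sigma h=\|h\|^2\bar z$ and $h^\top\Sigma h=\|h\|^4$. It follows that

$$\langle\bar z,s\rangle\langle s,h\rangle=\frac{\mu\langle s,h\rangle^2}{\|h\|^2}\le\frac{\|s\|^2\,h^\top\Sigma h}{\|h\|^2}=\|s\|^2\|h\|^2 .$$

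Taking the inner product of (9) with $h$ now gives $3\operatorname{tr}\Sigma\le3\|s\|^2=\operatorname{tr}\Sigma+2\mu$. So $\Sigma$ has rank one. But $h\ne0$ makes the two values of $z$ linearly independent, a contradiction.

Thus $h=0$, and $m$ lies on the line through the regressors. The top eigenvector $s$ of $\Sigma$ is then parallel to that line, and Case 1 applies. ∎

### B.2 Four or more components

*Proof of Lemma 13.* By rescaling the coordinates and using homogeneity, we may assume unit variances. Put $\rho^2=1/\kappa_2$ and $w_{1,2}=m\pm(\rho e_2+v)$. Averaging over the two labels, the loss is

$$\mathbb E\Big[\big(x_1^2+\langle m,x\rangle^2-(\rho x_2+\langle v,x\rangle)^2\big)^2+4x_1^2\langle m,x\rangle^2\Big].$$

At $m=v=0$ it equals $\kappa_1-1/\kappa_2>0$. Its linear term is $-4\rho\,\mathbb E[(x_1^2-\rho^2x_2^2)x_2\langle v,x\rangle]$, which vanishes by symmetry and the choice of $\rho$. Its quadratic term is

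$$\mathbb E\big[(6\rho^2x_2^2-2x_1^2)\langle v,x\rangle^2\big]+\mathbb E\big[(6x_1^2-2\rho^2x_2^2)\langle m,x\rangle^2\big].$$

By symmetry this form is diagonal, with the following coefficients.

| | $i=1$ | $i=2$ | $i\ge3$ |
|---|---|---|---|
| $v_i^2$ | $6/\kappa_2-2\kappa_1$ | $4$ | $6/\kappa_2-2$ |
| $m_i^2$ | $6\kappa_1-2/\kappa_2$ | $4$ | $6-2/\kappa_2$ |

All are positive, because $\kappa_1,\kappa_2\ge1$ and $\kappa_1\kappa_2<3$. ∎

*Proof of Theorem 12.* For $k\ge3$ write $\beta_k=\lambda b_k$ and $w_k=\lambda b_k+u_k/\lambda$. The $b_k$ are distinct and nonzero.

On components $1$ and $2$, each of the factors with $k\ge3$ carries a factor $\lambda^2$. On a component $a\ge3$, the factor $k=a$ carries $\lambda^{-2}$, and each of the other $K-1$ factors carries $\lambda^2$. Hence $K\lambda^{-2(K-2)}f$ is a polynomial in $(w_1,w_2,u_3,\dots,u_K,1/\lambda)$. At $1/\lambda=0$ it equals

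$$\sum_{a=1}^2\mathbb E\big[\omega(x)\langle\beta_a-w_1,x\rangle^2\langle\beta_a-w_2,x\rangle^2\big]+\sum_{a=3}^KQ_a(u_a), \tag{10}$$

where

$$\omega(x)=\prod_{k\ge3}\langle b_k,x\rangle^2,\qquad Q_a(u)=\mathbb E\Big[\langle u,x\rangle^2\langle b_a,x\rangle^4\prod_{k\ge3,\,k\ne a}\langle b_a-b_k,x\rangle^2\Big].$$

Each $Q_a$ is a positive definite quadratic form.

The weight $\omega$ is proportional to $x_1^2x_2^{2(K-3)}$. Under the Gaussian law weighted by $\omega$, the coordinates remain independent and symmetric, with

$$\kappa_1=\frac53,\qquad \kappa_2=\frac{2K-3}{2K-5}\le\frac53 .$$

So $1<\kappa_1\kappa_2\le25/9<3$. By Lemma 13, the function (10) has a local minimum with positive value and positive definite Hessian at $w_{1,2}=\pm\rho e_2$, $u_3=\dots=u_K=0$.

The implicit function theorem, applied to the gradient, continues this minimum to all large $\lambda$. It misses $\pm e_1$ by $1$ because $\sqrt{1+\rho^2}>1$.

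Finally, fix such a $\lambda$. By the implicit function theorem again, the minimum survives any small change in the coefficients of the polynomial $f$. This covers nearby instances and, by the law of large numbers, the empirical loss. ∎

**Remark (Intercept).** Suppose $x_1\equiv1$ and the other coordinates are standard Gaussian. The integrand of the loss is even in $x$, so we may replace $x_1$ by an independent random sign. Take $\beta_{1,2}=\pm e_1$ and $\beta_k=(k-2)\lambda e_2$ for $k\ge3$. The proof above applies with $\kappa_1=1$ and $\kappa_2=(2K-1)/(2K-3)$. It gives a nondegenerate spurious local minimum for every $K\ge3$.
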